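# A Nearly Optimal Composition Theorem for Exact Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a class $\mathcal C$ is learnable with $q$ equivalence queries from a class $\mathcal H$ of constant VC-dimension. Let $\mathcal C^*$ consist of all functions $f(g_1,\ldots,g_m)$ with $f$ arbitrary and $g_i\in\mathcal C$. Bshouty's composition theorem learns $\mathcal C^*$ in polynomial time with $(2mq)^{Vv}$ queries, where $V$ and $v$ are the VC-dimensions of $\mathcal H$ and of its dual. We give a deterministic polynomial time algorithm that uses $O(m^kq\log 2m)$ queries, where $k\le v$ is the exponent of the dual shatter function of $\mathcal H$. The learner for $\mathcal C$ may use arbitrary hypotheses, provided that consistency with a sample can be tested.

The bound is optimal for $k=1$. For every integer $k\ge2$, polynomial time learners need $\Omega(m^kq)$ queries if Goldreich's generator is pseudorandom, although $O(m^k+mq\log 2m)$ queries suffice with unlimited time. Under the same assumption the consistency test cannot be dispensed with.

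As an application, objects in $\{0,\ldots,n\}^d$ bounded by $m$ algebraic surfaces are learnable in polynomial time with $O(m^d\log n)$ queries, for any constant dimension and degree.

## 1 Introduction

A composition theorem turns a learner for a class $\mathcal C$ into a learner for the class $\mathcal C^*$ of all boolean combinations of its members. For exact learning, Ben-David, Bshouty and Kushilevitz [BBK97] proved such a theorem for learners that use constant space. Bshouty [B98, Theorem 2] required only that the hypotheses come from a class $\mathcal H$ of constant VC-dimension. If the given learner asks $q$ equivalence queries, his bound for a combination of $m$ concepts is

$$(2mq)^{Vv},\qquad V=\text{VC-dim}(\mathcal H),\quad v=\text{VC-dim}(\mathcal H^\perp).$$

Later, Bshouty and Mazzawi [BM06] treated outer functions $f$ from an attribute-efficiently learnable class. Ghazi, Golowich, Kumar and Manurangsi [GGKM21] proved a bound on the Littlestone dimension that gives $O(mq\log m)$ queries when $f$ is known and time is unlimited. We know of no improvement of the bound of [B98] for an unknown, unrestricted $f$ in polynomial time.

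Our main result is a polynomial time algorithm that asks

$$O(m^k\,q\log 2m)$$

queries whenever any $r$ members of $\mathcal H$ cut the domain into $O(r^k)$ cells. One can always take $k=v$. Thus, at the price of a factor $\log 2m$, the exponent of $q$ drops from $Vv$ to $1$ and that of $m$ drops from $Vv$ to at most $v$. The assumption is also weaker. We use $\mathcal H$ only for testing consistency, and we place no condition on the hypotheses of the given learner. Theorems 2, 3 and 4 of [B98] all depend on the number of cells that those hypotheses form.

We then show that little room remains. For $k=1$ the bound is tight unconditionally. For integers $k\ge2$ it is tight among polynomial time learners up to the factor $\log 2m$, under a standard assumption on local pseudorandom generators. We leave open whether that factor is needed for $k\ge2$.

The motivating application of [BBK97, B98] is geometric. For objects in $\{0,\ldots,n\}^d$ bounded by $m$ hyperplanes, [B98] gives $(2m\log n)^{(d+1)^2}$ queries. We obtain $O(m^d\log n)$, and the same bound holds for surfaces of any constant degree. When $n\ge m$, at least $\Omega(m^d)$ queries are necessary.

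Our algorithm labels a point by the nearest earlier counterexample, in a distance that it learns as it goes. It draws on several known ideas:

- Listing the consistent labelings of the counterexamples is from [B98], and separating pairs of oppositely labeled points is from [BGMST96].
- Running a learner on guessed labels is from [BPS09]. Attias, Hanneke and Ramaswami [AHR26] combine it with pruning by a consistency test, for agnostic learning.
- Doubling the weight of everything that separates a close pair is the method of Chazelle and Welzl [CW89] for spanning trees with few crossings; see also [L88, BG95].
- Charging nearest neighbor mistakes to cut edges is familiar from prediction on graphs [CGVZ13].

The new step is to run this reweighting while both the points and their labelings are still arriving. We show that the distance changes slowly enough for one application of Haussler's packing lemma to cover $m$ consecutive doublings.

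**Organization:** Section 2 contains definitions and the packing lemma. Section 3 proves the composition theorem, its consequences and the unconditional lower bound. Section 4 proves the lower bounds for polynomial time.

## 2 Preliminaries

### 2.1 Dual Class and Packings

The domain $X$ is finite, $[n]=\{1,\ldots,n\}$, and $\log$ has base 2. For $\mathcal H\subseteq\{0,1\}^X$, the dual class $\mathcal H^\perp$ consists of the maps $h\mapsto h(x)$, $x\in X$. We write $V$ and $v$ for the VC-dimensions of $\mathcal H$ and $\mathcal H^\perp$, replacing either by 1 if it is 0.

Let $\Gamma_{\mathcal H}(r)$ be the largest number of distinct vectors $(h_1(x),\ldots,h_r(x))$, $x\in X$, over all $h_1,\ldots,h_r\in\mathcal H$. We say that $\mathcal H$ has *dual exponent* $k\ge1$ if $\Gamma_{\mathcal H}(r)\le cr^k$ for a constant $c$ and all $r\geq 1$.

By Sauer's Lemma, $\mathcal H$ has dual exponent $v$ with $c=2$, and it labels $t$ points in at most $(t+1)^V$ ways. Conversely, $c$ and $k$ bound $v$, and $V<2^{v+1}$ [A83]. So the classes of constant dual exponent are exactly those of constant VC-dimension.

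We need the following form of Haussler's packing lemma. We include a version of the standard proof to fix the constants.

**Lemma 1** [H95]. *Let $\mu$ be a distribution on $\mathcal H$ and $s$ a positive integer. If $A\subseteq X$ satisfies $\Pr_{h\sim\mu}[h(x)\ne h(x')]\ge1/s$ for all distinct $x,x'\in A$, then $|A|\le2\Gamma_{\mathcal H}(4vs)$.*

**Proof:** Let $r=4vs$ and draw $h_1,\ldots,h_r$ independently from $\mu$. The one-inclusion theorem [HLW94], applied to $\mathcal H^\perp$, gives a rule that predicts $h_r(x)$ from $h_1,\ldots,h_r$ and $h_1(x),\ldots,h_{r-1}(x)$. For every fixed $x$, it errs with probability at most $v/r$.

Draw $x$ uniformly from $A$. Then draw $x'$ uniformly from the points of $A$ that agree with $x$ on $h_1,\ldots,h_{r-1}$. Given the $h_i$, each of $x$ and $x'$ is uniform on $A$, and the rule makes the same prediction for both. Hence

$$\Pr[h_r(x)\ne h_r(x')]\le 2v/r=1/(2s).$$

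On the other hand, $h_r$ is independent of $(x,x')$, and $\Pr[x=x']\le\Gamma_{\mathcal H}(r)/|A|$. So the same probability is at least $(1-\Gamma_{\mathcal H}(r)/|A|)/s$. Comparing the two bounds proves the lemma. □

### 2.2 The Learning Model

An exact learner [A88] submits hypotheses as *equivalence queries*. A teacher answers each one with "yes" or with a point where it differs from the target. We count the final query, which is answered "yes". Hypotheses are programs that can be evaluated in polynomial time. A learner, exact or PAC, learns *from* $\mathcal H$ if its hypotheses lie in $\mathcal H$. In that case we assume, as does [B98], that descriptions of members of $\mathcal H$ can be recognized in polynomial time.

Let $\mathcal C^m$ be the class of functions $f(g_1,\ldots,g_m)$ with $f:\{0,1\}^m\to\{0,1\}$ and $g_i\in\mathcal C$, and let $\mathcal C^*=\bigcup_{m\ge1}\mathcal C^m$. The *size* of a target $F$ is the least $m$ with $F\in\mathcal C^m$.

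The given learner ALG for $\mathcal C$ is deterministic and asks at most $q$ queries. The number $T$ bounds its running time, the time to evaluate its hypotheses, and the description lengths of points and concepts. Our algorithms know $q,T,c,k$, but not the size of the target.

### 2.3 Algebraic Surfaces

Fix a dimension $d$ and a degree $\Delta$, and let $n\ge2$. Let $\mathcal P$ be the class of indicator functions of the sets $\{x\in\{0,\ldots,n\}^d: P(x)\ge0\}$, where $P$ is a real polynomial of degree at most $\Delta$. By adding a small positive constant, we may assume that $P$ has no zero on the grid.

Warren [W68] showed that $r\ge d$ such polynomials have at most $(4e\Delta r/d)^d$ sign vectors without zeros. So $\mathcal P$ has dual exponent $d$, whatever the degree.

## 3 The Composition Theorem

A *sample* is a sequence $\sigma=((x_1,y_1),\ldots,(x_t,y_t))$ of labeled points, possibly with repetitions. Let $\mathcal C\subseteq\mathcal H$. A *consistency test* for $(\mathcal C,\mathcal H)$ is a deterministic algorithm with running time $\mathrm{poly}(t,T)$ that accepts $\sigma$ if some member of $\mathcal C$ agrees with it, and rejects $\sigma$ if no member of $\mathcal H$ does. In the remaining case it may give either answer.

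**Claim 1** (essentially [B98, Claim 2]). *(a) If ALG learns $\mathcal C$ from $\mathcal H$, then $(\mathcal C,\mathcal H)$ has a consistency test.*

*(b) If $\mathcal C$ is PAC-learnable from $\mathcal H$ in polynomial time, then in randomized time $\mathrm{poly}(p,T,\log(1/\delta))$ one can build a test that, with probability at least $1-\delta$, is correct on all samples of length at most $p$.*

**Proof:** For (a), run ALG for at most $T$ steps, taking counterexamples from $\sigma$. Accept if it proposes a member of $\mathcal H$ that agrees with $\sigma$.

For (b), run the PAC learner, within its time bound, on the uniform distribution on $\sigma$, with error below $1/t$ and confidence $1/2$. Use the same acceptance rule, which never accepts wrongly. There are at most $(2|X|)^{p+1}$ samples of length at most $p$. By a union bound, it suffices to repeat the run with $\lceil\log((2|X|)^{p+1}/\delta)\rceil$ coin strings, drawn once and used for all samples. □

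Our algorithm uses ALG and the test only through the following object. A *prior* for $\mathcal H$ is a map $\pi$ from samples to nonnegative rationals such that:

1. the empty sample has value 1;
2. $\pi(\sigma,(x,0))+\pi(\sigma,(x,1))\le\pi(\sigma)$ for all $\sigma$ and $x$;
3. $\pi(\sigma)>0$ only if some member of $\mathcal H$ agrees with $\sigma$.

Its *cost* $L(t)$ is the maximum of $\ln(1/\pi(\sigma))$ over the samples of length $t$ that agree with a member of $\mathcal C$.

**Lemma 2** *From a consistency test and a learner ALG with arbitrary hypotheses, one obtains a prior that is computable in time $\mathrm{poly}(t,T)$ and has $L(t)\le q\ln(4et/q)$ for all $t\ge q$.*

**Proof:** Read $\sigma$ in order while simulating ALG. Whenever the current hypothesis disagrees with $(x_j,y_j)$, pass $x_j$ to ALG as a counterexample. If ALG fails or exceeds its time bound, use the constant 0 from then on. An evaluation that takes more than $T$ steps returns 0. Let $a$ be the number of disagreements. Put

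$$\pi(\sigma)=\frac{a!\,(t-a)!}{(t+1)!}$$

if the test accepts every nonempty prefix of $\sigma$, and $\pi(\sigma)=0$ otherwise. This is Laplace's rule of succession applied to the mistakes of ALG.

Properties 1 and 3 are clear. Of the two extensions of $\sigma$ by a point $x$, exactly one increases $a$. So property 2 follows from

$$\frac{a!\,(t+1-a)!+(a+1)!\,(t-a)!}{(t+2)!}=\frac{a!\,(t-a)!}{(t+1)!}.$$

If $\sigma$ agrees with a member of $\mathcal C$, then all its prefixes are accepted and $a+1\le q$. Therefore

$$\frac1{\pi(\sigma)}=(a+1)\binom{t+1}{a+1}\le q\left(\frac{e(t+1)}q\right)^q\le\left(\frac{4et}q\right)^q.\qquad\square$$

Here is the main theorem. By Claim 1(a) it applies, with $k=v$, to every pair of classes of constant VC-dimension covered by [B98, Theorem 2].

**Theorem 3** *Let $\mathcal C\subseteq\mathcal H$, where $\Gamma_{\mathcal H}(r)\le cr^k$ and $(\mathcal C,\mathcal H)$ has a consistency test. Suppose $\mathcal C$ is learnable with $q$ equivalence queries in time $T$, using arbitrary hypotheses. Then a deterministic algorithm learns every target of size $m$ in $\mathcal C^*$ with*

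$$p=O(m^k\,q\log 2m)$$

*equivalence queries, in time $p^{V}\mathrm{poly}(p,T)$. The implied constant depends only on $c$ and $k$.*

Assume first that $m$ is known, and let $F=f(g_1,\ldots,g_m)$ be the target. Let $\pi$ be any prior for $\mathcal H$.

After $t$ counterexamples the algorithm holds the points $x_1,\ldots,x_t$, their labels under $F$, and a set $R_t$ of pairs $(i,j)$ with $i<j\le t$. A string $y\in\{0,1\}^t$ is a guess at the values of one of the concepts $g_l$ on these points. Define

$$w_t(y)=\pi\big((x_1,y_1),\ldots,(x_t,y_t)\big)\cdot2^{|\{(i,j)\in R_t\,:\,y_i\ne y_j\}|},\qquad W_t=\Big(1+\frac1{2m}\Big)^{|R_t|}.$$

For $x\in X$ and $y\in\{0,1\}^{t+1}$, define $w_t^x(y)$ by the same formula, with $x$ as the last point and with the same set $R_t$. The *distance* from $x$ to $x_i$ is

$$D_t(x,i)=\sum_{y\in\{0,1\}^{t+1}:\ y_i\ne y_{t+1}}w_t^x(y).$$

Let $\nu_t(x)$ be the least $i\in[t]$ that minimizes $D_t(x,i)$. The algorithm is in Figure 1.

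> **Algorithm NEAREST$(m)$.**
>
> 1. Set $t\leftarrow0$ and $R_0\leftarrow\emptyset$.
> 2. Let $G_t(x)=F(x_{\nu_t(x)})$ if $t\ge1$, and let $G_0=0$.
> 3. Ask EQ$(G_t)$. If the answer is "yes", halt. Otherwise let $x_{t+1}$ be the counterexample and record $F(x_{t+1})=1-G_t(x_{t+1})$.
> 4. If $t\ge1$ and $i=\nu_t(x_{t+1})$ satisfies $D_t(x_{t+1},i)\le W_t/(2m)$, call the counterexample *near* and set $R_{t+1}\leftarrow R_t\cup\{(i,t+1)\}$.
> 5. Otherwise call it *far* and set $R_{t+1}\leftarrow R_t$.
> 6. Set $t\leftarrow t+1$ and go to 2.

*Figure 1: Learning $\mathcal C^m$ from a prior.*

We bound the near and the far counterexamples separately. Strings split and disappear as points arrive, so we first express all the distances computed so far through a single measure on $\mathcal H$.

**Claim 2** *After $t$ counterexamples there is a nonnegative measure $\mu_t$ on $\mathcal H$ such that*

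*(a) $\sum_yw_t(y)\le\mu_t(\mathcal H)\le W_t$, and*

*(b) $\mu_t\{h:h(x_i)\ne h(x_j)\}\ge D_{j-1}(x_j,i)$ for all $i<j\le t$.*

**Proof:** For each string $y$ whose sample has positive prior, fix $h_y\in\mathcal H$ with $h_y(x_i)=y_i$ for all $i\le|y|$. For $y$ of length $s$, the weight lost when $x_{s+1}$ arrives is

$$\lambda(y)=w_s(y)-w_s^{x_{s+1}}(y0)-w_s^{x_{s+1}}(y1).$$

It is nonnegative by property 2. Let $\mu_t$ place mass $w_t(y)$ on $h_y$ for each such $y$ of length $t$, and mass $\lambda(y)$ on $h_y$ for each shorter one. This gives the first inequality in (a), and $\mu_0(\mathcal H)=1=W_0$.

We pass from $\mu_t$ to $\mu_{t+1}$ in two moves. First, each mass $w_t(y)$ is divided among $h_{y0}$, $h_{y1}$ and $h_y$, in the amounts $w_t^{x_{t+1}}(y0)$, $w_t^{x_{t+1}}(y1)$ and $\lambda(y)$, with zero amounts omitted. These functions agree on $x_1,\ldots,x_t$. So the total mass is unchanged, and so is the mass that separates any two old points. After this move, the mass that separates $x_{t+1}$ from $x_i$ is at least $D_t(x_{t+1},i)$.

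Second, if a pair $(i,t+1)$ is added in step 4, the weights of the strings with $y_i\ne y_{t+1}$ are doubled. This removes no mass, and it adds $D_t(x_{t+1},i)\le W_t/(2m)$. Both statements follow by induction. □

**Claim 3** *The number $|R_t|$ of near counterexamples is at most $6mL(t)$.*

**Proof:** Let $y^{(l)}=(g_l(x_1),\ldots,g_l(x_t))$. If $(i,j)\in R_t$, then $x_j$ was wrongly given the label $F(x_i)$. Hence $F(x_i)\ne F(x_j)$, and some $g_l$ separates the two points. Together with Claim 2(a), this gives

$$2^{|R_t|}e^{-mL(t)}\le\prod_{l=1}^mw_t(y^{(l)})\le W_t^m\le e^{|R_t|/2}.$$

The claim follows because $\ln2-1/2>1/6$. □

**Claim 4** *At most $2\Gamma_{\mathcal H}(16vm)\,(|R_t|/m+1)$ of the first $t$ counterexamples are far.*

**Proof:** Assign the $j$th counterexample to *period* $\lfloor|R_{j-1}|/m\rfloor$. There are at most $|R_t|/m+1$ periods. Fix a period $b$ with at least two far counterexamples, and put $U=(1+1/(2m))^{bm}$. Every far $x_j$ in this period has

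$$U\le W_{j-1}=W_j\le\sqrt e\,U<2U.$$

Let $x_s$ be the last of them. For any two of them, $x_i$ and $x_j$ with $i<j$, Claim 2 and the definition of far give

$$\mu_s\{h:h(x_i)\ne h(x_j)\}\ge D_{j-1}(x_j,i)>\frac U{2m}\ge\frac{\mu_s(\mathcal H)}{4m}.$$

In particular, these points are distinct and $\mu_s\ne0$. Lemma 1, applied to $\mu_s/\mu_s(\mathcal H)$, shows that there are at most $2\Gamma_{\mathcal H}(16vm)$ of them. □

By Claims 3 and 4, if the algorithm receives $t$ counterexamples, then

$$t\le K\,(6L(t)+1),\qquad\text{where }K=m+2c(16vm)^k=O(m^k).\tag{1}$$

**Proof of Theorem 3:** Use the prior of Lemma 2. If $u=t/q\ge1$, then (1) and the inequality $\ln z\le z-1$ give

$$u\le7K\ln(4eu)\le u/2+7K\ln(56K).$$

Hence $t\le14Kq\ln(56K)$.

When the size is unknown, run NEAREST$(m')$ for $m'=1,2,4,\ldots$, and abandon a run when it exceeds this bound for $m'$. The first run with $m'\ge m$ succeeds, if no earlier one does. The bounds grow geometrically, so the total number of queries is $O(m^kq\log2m)$.

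By property 2, the strings of positive weight are closed under taking prefixes, so they can be listed level by level. By property 3, at most $(t+1)^V$ of them have length $t$. Their weights are rationals of polynomial length with common denominator $(t+1)!$. Thus $G_t$ can be built and evaluated, and step 4 carried out, in time $(t+1)^V\mathrm{poly}(p,T)$. □

For geometric classes a better prior is available, namely volume in the space of coefficients. Volume arguments for learning one halfspace go back to Maass and Turán [MT94]. Maass and Warmuth [MW98] used implicitly stored weights to learn unions of boxes.

**Theorem 4** *For constant $d$ and $\Delta$, the class $\mathcal P^*$ is learnable with $O(m^d\log n)$ equivalence queries in deterministic time $\mathrm{poly}(m,\log n)$.*

**Proof:** Let $M=\binom{d+\Delta}d$ be the number of monomials. Let $\pi(\sigma)$ be the probability that a uniform coefficient vector in $[-1,1]^M$ defines a function that agrees with $\sigma$. This is a prior for $\mathcal P$. It is the normalized volume of a polytope in constant dimension, given by $t+2M$ inequalities with $O(\log n)$-bit integer coefficients. So it can be computed exactly in polynomial time, by listing the vertices and triangulating.

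Let $g\in\mathcal P$. Consider the linear system in the coefficients of $P$ that requires $P(x)\ge1$ where $g(x)=1$ and $P(x)\le-1$ where $g(x)=0$. It is feasible, and its entries are integers of absolute value at most $n^\Delta$. By Cramer's rule it has a solution in $[-B,B]^M$, where $B=M!\,n^{\Delta M}$.

Changing each coefficient of this solution by at most $\epsilon=1/(2Mn^\Delta)$ does not change the function. Neither does dividing all coefficients by $B+1$. Hence every sample that agrees with $g$ has prior at least $(\epsilon/(B+1))^M=n^{-O(1)}$, and $L(t)=O(\log n)$.

Now apply (1) with $k=d$. The unknown size and the listing of strings are handled as in Theorem 3. □

For $n\ge m$, take $\lfloor m/d\rfloor$ hyperplanes orthogonal to each axis. They form $\Omega(m^d)$ cells that can be labeled freely. So Theorem 4 is within a factor $O(\log n)$ of optimal.

The next theorem removes from [B98, Theorem 4] the requirement that the hypotheses of ALG lie in $\mathcal H^*$.

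**Theorem 5** *Let $\mathcal C$ be PAC-learnable in polynomial time from a class $\mathcal H\supseteq\mathcal C$ of dual exponent $k$. Suppose $\mathcal C$ is learnable with $q$ equivalence queries in time $T$, using arbitrary hypotheses. Then a randomized algorithm learns $\mathcal C^*$ with probability at least $1-\delta$, using $O(m^kq\log2m)$ queries and time $\mathrm{poly}(m,T,\log(1/\delta))$.*

**Proof:** Before the $j$th run of NEAREST, build a test by Claim 1(b), with failure probability $\delta2^{-j}$, for all sample lengths that can occur in that run. With probability at least $1-\delta$ all these tests are correct, and then the proof of Theorem 3 applies. □

### 3.1 Lower Bound

We next determine the number of queries needed when time is unlimited. Part (a) below shows that Theorem 3 is optimal for $k=1$. Part (b) adapts the counting argument of [GGKM21] to an unknown $f$.

**Theorem 6** *(a) For all $m\ge2$ and $q\ge2\lceil\log m\rceil+2$, there are classes $\mathcal C\subseteq\mathcal H$ that satisfy the hypotheses of Theorem 3 with $c=4$, $k=1$ and $T=\mathrm{poly}(m,q)$, such that learning $\mathcal C^m$ takes $\Omega(mq\log m)$ queries.*

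*(b) If $\mathcal C$ has dual exponent $k$ and is learnable with $q$ queries, then $\mathcal C^m$ is learnable with $O(m^k+mq\log2m)$ queries in unlimited time.*

**Proof:** (a) Put $Q=q-\lceil\log m\rceil-1\ge q/2$. A point is a pair $(u,\theta)$, where $u$ is a word over $[m]$ of length less than $mQ$ and $\theta\in[m]$. For $i\in[m]$ and a word $Z$ of length at most $mQ$, let

$$g_{i,Z}(u,\theta)=1\iff ui\text{ is a prefix of }Z\text{ and }i\le\theta.$$

Let $\mathcal H$ contain all these functions. Let $\mathcal C$ contain those for which $i$ occurs at most $Q$ times in $Z$.

*Dual exponent.* Fix $r$ members of $\mathcal H$. Let the block $B(u,i)$ consist of those that have index $i$ and whose word begins with $ui$. Any two blocks are nested or disjoint, so there are fewer than $2r$ distinct nonempty blocks. The functions equal to 1 at $(u,\theta)$ form the set $\bigcup_{i\le\theta}B(u,i)$. If this union involves two nonempty blocks, then $u$ is a branching node in the trie of the $r$ words. Such a node yields at most as many nonempty unions as it has children, and the branching nodes have fewer than $2r$ children in total. Thus $\Gamma_{\mathcal H}(r)\le4r$.

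*Consistency.* Accept a sample with no positive point. Otherwise let $u$ be a longest word in a positive point. If some $g_{i,Z}$ agrees with the sample, then so does $g_{i,ui}$. So it is enough to try these $m$ functions.

*Learning $\mathcal C$.* Keep the set $U$ of words seen in positive counterexamples, and a set of candidates for $i$, initially $[m]$. Predict 1 at $(u,\theta)$ if $u\in U$ and at least half of the candidates are at most $\theta$. A counterexample with $u\notin U$ enlarges $U$, which happens at most $Q$ times. Any other counterexample reveals whether $i\le\theta$ and eliminates at least half of the candidates. So $q$ queries suffice.

*Learning $\mathcal C^m$.* Let $Z$ be a concatenation of $Q$ permutations of $[m]$, and let $F=\bigvee_ig_{i,Z}$. If $ui$ is a prefix of $Z$, then $F(u,\theta)=1$ exactly when $i\le\theta$. The teacher fixes $Z$ one letter at a time. When $s$ letters remain in the current permutation, binary search on $\theta$ lets it contradict $\lfloor\log s\rfloor$ hypotheses while constraining only the current letter. This forces $Q\sum_{s\le m}\lfloor\log s\rfloor=\Omega(mq\log m)$ queries.

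(b) By [L88], the optimal number of counterexamples equals the largest depth $t$ of a complete binary tree of points in which every root-to-leaf path agrees with a member of $\mathcal C^m$. Fix such a tree, and assume $t\ge q$. A path that agrees with $f(g_1,\ldots,g_m)$ can be retraced from the root given the following data:

- for each $l$, the fewer than $q$ depths at which ALG errs when it reads the points of the path labeled by $g_l$;
- the values of $f$ on the at most $cm^k$ vectors $(g_1(x),\ldots,g_m(x))$, in order of first appearance.

Hence $2^t\le2^{cm^k}(et/q)^{mq}$, which gives $t=O(m^k+mq\log2m)$. □

For integer $k$ the term $m^k$ is also needed, as in [B98, Theorem 5]: take the $m$ coordinate functions on the vectors in $\{0,1\}^m$ of weight at most $k$. So, in the range of (a), the worst case with unlimited time is $\Theta(m^k+mq\log m)$.

## 4 Lower Bounds for Polynomial Time Learners

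Theorem 3 multiplies $m^k$ by $q$, whereas Theorem 6(b) does not. We now show that polynomial time learners must pay the product. We use the following assumption on Goldreich's generator [G00], in the form used by Daniely and Vardi [DV21, Assumption 2.1].

An *edge* is an ordered $\ell$-tuple $S$ of distinct *vertices* from $[n]$. For $z\in\{0,1\}^n$, let $z(S)\in\{0,1\}^\ell$ list the bits of $z$ at these vertices.

**Assumption 1** *For every constant $s>1$ there are a constant $\ell$ and a predicate $\psi:\{0,1\}^\ell\to\{0,1\}$ with the following property. Draw $n^s$ independent uniform edges. Label each edge $S$ either by $\psi(z(S))$, for a single uniform seed $z$, or by an independent uniform bit. Every probabilistic polynomial time algorithm distinguishes these two cases with advantage at most $1/3$ for all large $n$.*

**Theorem 7** *Under Assumption 1, for every integer $k\ge2$ there are constants $c,\gamma,q_0>0$ and classes $\mathcal C=\mathcal C_{m,q}$, for large even $m$ and $q\ge q_0$, such that the following hold.*

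1. *$\Gamma_{\mathcal C}(r)\le cr^k$, and $\mathcal C$ is learnable from $\mathcal C$ with $q$ queries in time $\mathrm{poly}(m,q)$.*
2. *Let $q=q(m)\geq q_0$ be polynomially bounded and computable in time $\mathrm{poly}(m)$. For every randomized polynomial time learner and all large even $m$, there are a target in $\mathcal C^m$ and a teacher for which the learner finishes within $\gamma m^kq$ queries with probability less than $2/3$.*

By part 1, the lower bound holds already in the setting of [B98, Theorem 2]. Our last theorem shows that the consistency test cannot be removed from Theorem 3.

**Theorem 8** *Under Assumption 1, there is a class $\mathcal C$ of VC-dimension 1 and dual exponent 1 that is exactly learnable in polynomial time, while $\mathcal C^*$ is not, even by randomized learners that succeed with probability $2/3$.*

### 4.1 Analysis of the Product Bound

The target will hide about $q$ independent seeds, one in each *stage*. Every stage costs an efficient learner $\Omega(m^k)$ queries. Each point carries the seeds of all earlier stages, which keeps the dual shatter function independent of $q$.

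Take $\ell$ and $\psi$ from Assumption 1 with $s=k$. We may assume $\ell\ge k$, since random vertices that $\psi$ ignores can be appended to each edge. Put

$$n=m/2,\qquad q_0=4\ell,\qquad Q=q-2\ell\ge q/2,\qquad N=\lfloor n^k/(80\ell^{2k})\rfloor.$$

A *design* is a list $E$ of $N$ edges, any two of which share fewer than $k$ vertices. A point is a triple $(E,u,S)$, where $E$ is a design, $S\in E$, and $u$ is a word of length less than $Q$ over the alphabet $\{0,1\}^n$. Its stage is $|u|+1$. For a design $E$, a word $Z=z_1\cdots z_Q$, a vertex $i$ and a bit $b$, let

$$g_{E,Z,i,b}(E',u,S)=1\iff E'=E,\ \ u\text{ is a prefix of }Z,\ \ i\in S,\ \ z_{|u|+1}(i)=b.$$

The class $\mathcal C$ consists of these functions and the zero function.

**Claim 5** $\Gamma_{\mathcal C}(r)\le1+2^{\ell+2}r^k$.

**Proof:** Fix $r$ concepts, and call the set of those equal to 1 at a point its *pattern*. We count nonempty patterns. Concepts with different designs are never 1 together, and $r\mapsto r^k$ is superadditive. So we may assume that all the concepts have the same design $E$.

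Let $I$ be the set of their vertices, and let $r_i$ be the number of concepts with vertex $i$. The pattern at $(E,u,S)$ depends on $S$ only through the *trace* $J=S\cap I$.

Fix a nonempty trace $J$. Only the $r_J=\sum_{i\in J}r_i$ concepts with a vertex in $J$ can equal 1, and only when $u$ is a node in the trie of their words. Fewer than $r_J$ nodes branch, and each gives one pattern. At any other node, all the words through $u$ have the same next letter. The pattern is then determined by the bits of that letter on $J$ and by the set of concepts whose word passes through $u$. There are at most $2^\ell$ choices for the former and fewer than $2r_J$ for the latter. So $J$ gives at most $2^{\ell+2}r_J$ nonempty patterns.

Since $E$ is a design, a trace with at least $k$ elements is determined by any $k$ of them. So the number of traces containing $i$ is at most the number of subsets of $I$ of size at most $k$ that contain $i$, which is at most $r^{k-1}$. Therefore $\sum_Jr_J\le r^{k-1}\sum_ir_i\le r^k$. □

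**Claim 6** *$\mathcal C$ is learnable from $\mathcal C$ with $q$ queries in polynomial time.*

**Proof:** Begin with the zero function. The first counterexample reveals $E$ and leaves $2\ell$ candidates for $(i,b)$.

Let $u$ be the longest word seen so far in a positive counterexample. Choose a remaining candidate $(i,b)$ and ask $g_{E,Z',i,b}$, where $Z'$ consists of $u$, then the letter $b^n$, then copies of $(1-b)^n$. If the candidate is correct, this hypothesis equals the target up to stage $|u|+1$ and is 0 afterwards. In that case every counterexample is positive and lengthens $u$.

So each further counterexample either lengthens $u$, at most $Q-1$ times, or eliminates a candidate, at most $2\ell-1$ times. With the first and the last query, the total is at most $Q+2\ell=q$. □

**Proof of Theorem 7:** Claims 5 and 6 give part 1.

For part 2, fix $E$ and $Z$. Call $(E,u,S)$ a *main point* if $u$ is a prefix of $Z$. Let $F_{E,Z}$ equal $\psi(z_{|u|+1}(S))$ at main points and 0 elsewhere. The $2n$ concepts $g_{E,Z,i,b}$ all vanish off the main points. At a main point their values reveal the vertices of $S$, hence $S$ itself, and also the bits $z_{|u|+1}(S)$. So $F_{E,Z}\in\mathcal C^m$.

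Order the main points by stage, and within a stage by position in $E$. The teacher returns the first main point on which the hypothesis is wrong, whenever there is one.

Choose $\gamma$ so that $\gamma m^kq\le NQ/100$ for large $m$. Suppose that, for infinitely many even $m$, a learner finishes within $NQ/100$ queries with probability at least $2/3$ on every $F_{E,Z}$ against this teacher. We build a distinguisher that is given $n^k$ labeled edges.

1. Among the first $2N$ edges, delete each one that shares $k$ or more vertices with an earlier one. Reject if fewer than $N$ remain. Otherwise let $E$ be the first $N$ that remain.
2. Draw $j\in[Q]$ and $z_1,\ldots,z_{j-1}$ uniformly. These determine the main points of stages $1,\ldots,j$ and the labels of those before stage $j$. Label stage $j$ with the given bits of the edges of $E$.
3. Run the learner for at most $NQ/100$ queries, within its time bound, and imitate the teacher on these points. Accept if it reaches a hypothesis that is correct on all of them after at most $N/10$ counterexamples from stage $j$.

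Two random edges share $k$ or more vertices with probability at most $(\ell^2/n)^k$. So each edge is deleted with probability at most $2N(\ell^2/n)^k\le1/40$. By Markov's inequality, step 1 rejects with probability at most $1/20$.

*Pseudorandom labels.* Regard the hidden seed as $z_j$, and draw $z_{j+1},\ldots,z_Q$ uniformly. The simulation is then an initial part of a real run on $F_{E,Z}$, and $j$ is independent of that run. If the run finishes within $NQ/100$ queries, at most $Q/10$ stages supply more than $N/10$ counterexamples. So the distinguisher accepts with probability at least $\frac{19}{20}\cdot\frac23\cdot\frac9{10}=0.57$.

*Random labels.* Fix everything, including the learner's coins, except the $N$ labels of stage $j$. In an accepting run, let $A$ be the set of labeled points of stage $j$ that were returned. The run can be replayed from $A$: each answer is the first wrong point among $A$ and the main points of earlier stages, and the run stops when there is no such point. The last hypothesis then yields all $N$ labels. So the number of accepted label strings is at most

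$$\sum_{a\le N/10}\binom Na2^a\le(20e)^{N/10}\le2^{0.6N},$$

and the distinguisher accepts with probability at most $2^{-0.4N}$.

The advantage exceeds $1/3$ for infinitely many $n$, contrary to Assumption 1. □

### 4.2 Analysis without a Consistency Test

To obtain VC-dimension 1, we put into each point a tag that determines a secret which is hard to compute. This device comes from work on computational sample complexity [DGR00, BKST25]. The following claim shows that a short tag suffices. In it, $\ell$ and $\psi$ are fixed.

**Claim 7** *Let $z\in\{0,1\}^n$ have at least $n/3$ zeros and at least $n/3$ ones, and let $z'\in\{0,1\}^n$. If $\psi(z(S))\ne\psi(z'(S))$ for some edge $S$, then this holds for an $\Omega(1/n)$ fraction of all edges.*

**Proof:** For each bit $b$, choose $\phi(b)$ so that at least $n/6$ vertices $i$ have $(z(i),z'(i))=(b,\phi(b))$. Call these vertices *typical*, and apply $\phi$ to strings bit by bit.

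If $\psi(a)\ne\psi(\phi(a))$ for some $a$, then all edges $S'$ of typical vertices with $z(S')=a$ are disagreements. They form a constant fraction of the edges.

Otherwise $\psi\circ\phi=\psi$. Since $\psi$ is not constant, $\phi$ is a bijection. We have $\psi(\phi(z(S)))\ne\psi(z'(S))$. Change $\phi(z(S))$ into $z'(S)$ one bit at a time, and consider a step at which $\psi$ changes. Keep the vertex of $S$ in the position changed at that step. Fill the other positions with typical vertices whose values under $z'$ are the other bits at that step. Every edge $S'$ formed in this way satisfies

$$\psi(z(S'))=\psi(\phi(z(S')))\ne\psi(z'(S')),$$

and there are $\Omega(n^{\ell-1})$ such edges. □

**Proof of Theorem 8:** A *tag* $\tau$ consists of an arity $\ell\le\log n$, a predicate $\psi$ on $\ell$ bits, and $n^3$ labeled edges. Let $z_\tau$ be the lexicographically first seed that produces these labels under $\psi$, or $0^n$ if there is none. A point is a pair $(\tau,S)$, where $S$ is an edge of the arity of $\tau$. For $a\in\{0,1\}^\ell$, let

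$$g_{\tau,a}(\tau',S)=1\iff\tau'=\tau\text{ and }z_\tau(S)=a.$$

These concepts have circuits of polynomial size, and no two equal 1 at the same point. So they form a class $\mathcal C$ of VC-dimension 1 with $\Gamma_{\mathcal C}(r)\le r+1$.

To learn $\mathcal C$, predict 1 exactly when the tag has appeared in a counterexample and each vertex of $S$ has appeared in the same position in some counterexample. This rule never errs on a negative point. Each counterexample adds a new pair of a position and a vertex, so there are at most $\ell n$ counterexamples.

Suppose $\mathcal C^*$ is learnable in time $(mn)^\kappa$ for an integer $\kappa\ge3$. Take $\ell$ and $\psi$ from Assumption 1 with $s=\kappa+1$. Given $n^s$ labeled edges, a distinguisher forms $\tau$ from $\psi$ and the first $n^3$ of them. It runs the learner for $(2^\ell n)^\kappa$ steps, taking counterexamples from the $n^s$ labeled points $(\tau,S)$. It accepts if some hypothesis agrees with all of them.

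For fixed edges, an accepted label string is determined by its first $n^3$ bits and a hypothesis of length $O(n^\kappa)$. So random labels are accepted with probability $o(1)$.

Now let the labels come from a uniform seed $z$. With probability $1-o(1)$, the seed is balanced as in Claim 7. A union bound over $z'$ then shows that, except with probability $2^n(1-\Omega(1/n))^{n^3}=o(1)$, we have $\psi(z_\tau(S))=\psi(z(S))$ for every edge $S$. In that case all the labels agree with $\bigvee_{a:\psi(a)=1}g_{\tau,a}$, which has size at most $2^\ell$. So the distinguisher accepts with probability at least $2/3-o(1)$, contrary to Assumption 1. □
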